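# MINIMAL PENALTIES FOR VALUE AND CONCORDANCE INFORMATION CRITERIA WITH DIVERGING SPARSITY IN GAUSSIAN TRIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value and concordance information criteria (VIC and CIC) select the covariates that enter an optimal treatment regime. We ask how small their penalties can be when the number $s$ of important variables diverges. We study a randomized trial with $n$ patients, $p\ge n$ independent Gaussian covariates, Gaussian errors, no main effect and a smooth monotone index contrast. Each model is fitted by exact maximization, and $s+\log p$ is at most a small multiple of $n$. Matching lower and upper bounds show that the smallest penalty preventing overfitting has order $\{n/(s+\log p)\}^{1/3}\log p$ for VIC and $\log p$ for CIC. Thus VIC needs a smaller penalty when there are more important variables. When $p$ exceeds a fixed power of $n$, the same quantities determine the weakest recoverable signal. With equal coefficients, VIC then needs a sample size of order $s\log p\,\{\min(s,\log p)\}^{1/2}$, against $s\log p$ for CIC. Appending unpenalized artificial noise covariates removes this gap.

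*Key words and phrases.* Cube root asymptotics, Gaussian width, minimal penalty, optimal treatment regime, variable selection.

## 1. Introduction.

A treatment regime recommends a treatment from a patient's baseline covariates. A linear regime can be estimated by maximizing an estimate of its value (Zhang et al. (2012)) or of its concordance with the treatment benefit (Fan et al. (2017)). To decide which covariates to use, Shi, Song and Lu (2021) subtracted a penalty $\kappa$ per covariate from these objectives, obtaining VIC and CIC. In high dimensions, their consistency theorems require $\kappa\gg n^{1/3}\log^{2/3}p$ for VIC and $\kappa\gg\log p\log n$ for CIC. The true model is fixed, and candidate models have size at most $s_n$, where $s_n^2\log p\log n=o(n)$. They concluded that VIC is the less reliable criterion because its objective is less smooth.

Related objectives have been studied in growing dimension. Chen and Lee (2018) bounded the selected model size and the excess risk of $\ell_0$-penalized classification, with a penalty of order $\{n\log(p\vee n)\}^{1/2}$. Mukherjee, Banerjee and Ritov (2021) obtained nearly minimax estimation rates for maximum score estimators and showed that a penalized version retains the active covariates. Fan et al. (2020) analyzed rank correlation estimators. Tang et al. (2023) proved selection consistency for least squares on ranks when $s^2\log p$ is of smaller order than $n$. These works do not determine the minimal penalty, a notion we take from Birgé and Massart (2007).

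In this paper, we determine its order for both criteria in a Gaussian trial, allowing $s$ to be proportional to $n$. The main difficulty is that uniform deviation bounds control the total amount of overfitting. For VIC, this bound is of order $n^{1/3}s^{2/3}$ already in the true model. Selection depends on the increase caused by one more variable, which is far smaller. The objective is discontinuous, so a quadratic expansion cannot isolate this increase.

We make three contributions. First, we prove lower and upper bounds on the penalty that match for $p\ge n$. The bound for VIC decreases like $s^{-1/3}$ once $s$ exceeds $\log p$. The upper bounds hold over all $2^p$ models, with no restriction on their size.

Second, when $p$ exceeds a fixed power of $n$, we find the signal strength below which no penalty recovers the true model, even one chosen after seeing the data. This quantifies the advantage of CIC over VIC.

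Third, we show that the advantage can be removed without smoothing the objective. After pure noise covariates are forced into every model, VIC works with a penalty of order $\log(p\vee n)$. For $p\ge n$, it then attains the information-theoretic order of signal strength.

Section 2 describes the trial. Section 3 states the main results and Section 4 gives two applications. Section 5 collects technical results, and Section 6 discusses the limitations. The proofs are in Sections 7 and 8.

## 2. Information criteria in a Gaussian trial.

### 2.1. *Model setup and notation.*

We observe $n$ independent copies $(Y_i,A_i,X_i)$ of a response, a treatment and a covariate vector $(Y_0,A_0,X_0)$. The following conditions are assumed throughout.

(A1.) $X_0\sim N_p(0,I_p)$, $A_0\sim\mathrm{Bernoulli}(1/2)$ and $\varepsilon_0\sim N(0,1)$ are independent, and
$$Y_0=(A_0-1/2)\{Q(X_0^T\beta_0)+\varepsilon_0\},\qquad\|\beta_0\|=1 .$$

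(A2.) $Q$ is increasing and twice continuously differentiable, $Q(0)=0<Q'(0)$, and $Q'$ and $Q''$ are bounded.

The contrast is $Q(x^T\beta_0)$ and the optimal regime is $\mathbb I(x^T\beta_0>0)$. Let $\mathcal M_0$ be the support of $\beta_0$, let $s=|\mathcal M_0|$, and let $\beta_{\min}=\min_{j\in\mathcal M_0}|\beta_0^j|$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$ for the Orlicz norms, and $\varphi,\Phi$ for the standard normal density and distribution function. The positive constants $K$ (large) and $\bar c$ (small) depend only on $Q$ and may change between occurrences.

### 2.2. *Value and concordance criteria.*

Put $W_i=4(A_i-1/2)Y_i=Q(X_i^T\beta_0)+\varepsilon_i$. Up to a term that does not depend on the regime, the inverse propensity weighted value and concordance estimators satisfy
$$n\widehat V(c,\beta)=\sum_iW_i\mathbb I(c+X_i^T\beta>0),\qquad n\widehat C(\beta)=\frac1{n-1}\sum_{i\ne j}(W_i-W_j)\mathbb I(X_i^T\beta>X_j^T\beta).$$

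We allow the analyst to append $m\ge0$ artificial $N(0,1)$ covariates, independent of each other and of the data. Let $F(\mathcal M)$ be the maximum of $n\widehat V$, or of $n\widehat C$, over regimes using only these and the covariates in $\mathcal M\subseteq\{1,\dots,p\}$. The selected model maximizes
$$F(\mathcal M)-\kappa|\mathcal M|.\tag{2.1}$$
The case $m=0$ gives the original VIC and CIC. Set $d=s+m$ and
$$\kappa_*(t)=t\Big(\frac n{d+t}\Big)^{1/3}\ \text{ for VIC},\qquad\kappa_*(t)=t\ \text{ for CIC}.$$
A statement that names neither criterion holds for both.

## 3. Limits of model selection.

### 3.1. *The minimal penalty.*

**Theorem 3.1.** *Suppose $s\le p/2$ and $d+\log p\le\bar cn$. With probability at least $1-Kp^{-\bar c}$,*
$$\max_{j\notin\mathcal M_0}F(\mathcal M_0\cup\{j\})-F(\mathcal M_0)>\bar c\,\kappa_*(\log p).$$
*On this event, $\mathcal M_0$ does not maximize* (2.1) *for any $\kappa\le\bar c\,\kappa_*(\log p)$.*

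**Theorem 3.2.** *Let $L=\log(p\vee n)$ and suppose $d+L\le\bar cn$. With probability at least $1-K/n$, every $\mathcal M\subseteq\{1,\dots,p\}$ satisfies*
$$F(\mathcal M)-F(\mathcal M_0)\le K\kappa_*(L)\,|\mathcal M\triangle\mathcal M_0|-\bar cn\|\beta_0^{\mathcal M^c}\|^2.\tag{3.1}$$
*There is a constant $K'$, depending only on $Q$, such that on this event $\mathcal M_0$ is the unique maximizer of* (2.1) *whenever $K'\kappa_*(L)\le\kappa\le n\beta_{\min}^2/K'$.*

**Remark 3.3.** Take $m=0$ and $p\ge n$. For $s=O(\log p)$, the order $n^{1/3}\log^{2/3}p$ of Shi, Song and Lu (2021) cannot be lowered. For larger $s$, the correct order for VIC is $(n/s)^{1/3}\log p$. It falls below even the fixed-dimensional order $n^{1/3}$ when $s\gg\log^3p$. For CIC, the factor $\log n$ is unnecessary in this trial.

### 3.2. *The minimal signal.*

**Theorem 3.4.** *Suppose $p\ge n^K$, $d+\log p\le\bar cn$ and $n\beta_{\min}^2\le\bar c\,\kappa_*(\log p)$. With probability at least $1-K/n$, there is no $\kappa\in\mathbb R$ for which $\mathcal M_0$ maximizes* (2.1).

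**Remark 3.5.** No method improves on the order $n\beta_{\min}^2\asymp\log p$ when $2\le s\le p/2$. This is the usual Fano argument (cf. Wainwright (2009)). Let $\beta_0$ have $s-1$ equal entries in its first $s-1$ positions and one entry $b\le s^{-1/2}$ in an unknown position. The Kullback–Leibler divergences between these models are at most $nb^2\|Q'\|_\infty^2$. Hence every selector errs, in at least one of them, with probability at least $1-(nb^2\|Q'\|_\infty^2+\log2)/\log(p-s+1)$.

## 4. Applications.

### 4.1. *Sample size for exact recovery.*

**Corollary 4.1.** *Suppose $m=0$, $p\ge n^K$, $s+\log p\le\bar cn$ and $\beta_{\min}=s^{-1/2}$. Let*
$$n_*=s\log p\,\{\min(s,\log p)\}^{1/2}\ \text{ for VIC},\qquad n_*=s\log p\ \text{ for CIC}.$$
*With probability at least $1-K/n$, the penalty $K'\kappa_*(\log p)$ recovers $\mathcal M_0$ if $n\ge Kn_*$, and no penalty does so if $n\le\bar cn_*$.*

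This follows from Theorems 3.2 and 3.4 by solving $n/s\asymp\kappa_*(\log p)$ for $n$.

### 4.2. *Artificial covariates.*

If $m$ is proportional to $n$, then $\kappa_*(L)\asymp L$ for VIC. Theorem 3.2 gives the following.

**Corollary 4.2.** *Let $L=\log(p\vee n)$. There are constants $\bar c,K$, depending only on $Q$, with the following property. If $m=\lfloor\bar cn\rfloor$, $s+L\le\bar cn$ and $KL\le\kappa\le n\beta_{\min}^2/K$, then VIC selects $\mathcal M_0$ with probability at least $1-K/n$.*

For fixed $p$ and $\beta_0$, this version of VIC is consistent with the BIC-type penalty $K\log n$. For $p\ge n$, it matches Remark 3.5.

Informally, the fitted noise coefficients blur the decision boundary at scale $(d/n)^{1/3}$, much as the kernel of Horowitz (1992) does. Artificial covariates were used for a different purpose, the tuning of false selection rates, by Wu, Boos and Stefanski (2007).

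## 5. Some technical results.

### 5.1. *Random kernels and sets of large width.*

To bound the gain from irrelevant variables, we will show that the nearly optimal regimes form a set of large Gaussian width. The next theorem then provides one of them that almost ignores those variables.

**Theorem 5.1.** *Let $\mathcal A$ be a subset of the unit ball of $\mathbb R^N$. Let $g\in\mathbb R^N$ and $G\in\mathbb R^{k\times N}$ have independent $N(0,1)$ entries, and suppose $\Pr(\sup_{a\in\mathcal A}g^Ta\ge w)\ge1/2$ for some $w>0$. There is an absolute constant $K$ such that, for every integer $J\ge1$ and every $t\ge0$ with $w^2\ge K(kJ+t)$,*
$$\Pr\Big(\inf_{a\in\mathcal A}\|Ga\|\le2^{-J}w\Big)\ge1-e^{-t}.$$

**Remark 5.2.** Gordon (1988) showed that a random kernel misses a subset of the sphere of small width. For convex cones there is a converse (Amelunxen et al. (2014)). Our set is not convex. When $\mathcal A$ is the normalized discrete cube and $k=1$, exponentially small values are known from number partitioning (Karmarkar et al. (1986)). Our proof corrects the error in stages, in the spirit of Kim and Roche (1998).

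### 5.2. *Empirical maximizers.*

Let $X\in\mathbb R^{n\times q}$ and $\varepsilon\in\mathbb R^n$ have independent $N(0,1)$ entries. For each unit vector $u$, put $W^u=Q(Xu)+\varepsilon$. A regime is $\theta=(c,\beta)$ with $\|\beta\|=1$, and with $c=0$ for CIC. Writing $v_i=c+X_i^T\beta$, define
$$\begin{aligned}\text{VIC:}&\quad S_i(\theta)=\mathbb I(v_i>0),&&\bar S(x)=\mathbb I(x>0),&&r=\{(q+t)/n\}^{1/3};\\ \text{CIC:}&\quad S_i(\theta)=\tfrac1{n-1}\textstyle\sum_j\operatorname{sgn}(v_i-v_j),&&\bar S(x)=2\Phi(x)-1,&&r=\{(q+t)/n\}^{1/2}.\end{aligned}$$
In both cases the objective is $H^u(\theta)=\langle W^u,S(\theta)\rangle$.

For the rest of Section 5, we assume $t\ge1$ and $q+t\le\omega n$, where $\omega>0$ is a sufficiently small constant depending only on $Q$. An event is called *$t$-likely* if its probability is at least $1-Ke^{-t}$. Put
$$\sigma=\sigma(q,t)=r\{t/(q+t)\}^{1/2},\qquad\Delta(\theta,u)=\min(|c|,1)+\|\beta-u\|.$$
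Then $(t/n)^{1/2}\le\sigma\le r$, $\sigma$ is nonincreasing in $q$, and
$$n\sigma^2(d,t)=\kappa_*(t),\qquad\lambda^{2/3}\kappa_*(t)\le\kappa_*(\lambda t)\le\lambda\kappa_*(t)\quad(\lambda\ge1).\tag{5.1}$$

Let $\hat\theta^u=(\hat c^u,\hat\beta^u)$ maximize $H^u$. To break ties, we rotate the covariates by an independent uniform orthogonal matrix, apply a fixed measurable selection, and rotate back. We repeatedly use the following fact. If $\theta'$ maximizes $\langle W',S(\cdot)\rangle$, then for every $W$ and $\theta$,
$$\langle W,S(\theta')-S(\theta)\rangle\ge\langle W-W',S(\theta')-S(\theta)\rangle.\tag{5.2}$$

Let $M(c,\rho)=\mathrm E\,Q(N_1)\bar S(c+N_2)$, where $N_1,N_2$ are standard normal with correlation $\rho$. By Gaussian integration by parts, $\dot M=\partial M/\partial\rho$ equals $\varphi(c)\mathrm E\{Q'(N_1)\mid N_2=-c\}$ for VIC and $2\mathrm E\,Q'(N_1)\varphi(N_2)$ for CIC. It is bounded and continuous, and $\dot M(0,1)>0$.

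For a vector $\xi$ such that the pairs $(X_i,\xi_i)$ are i.i.d., define
$$\mu_\xi(\theta)=\mathrm E\,\xi_1\bar S(c+X_1^T\beta),\qquad\nu_\xi(\theta)=\langle\xi,S(\theta)\rangle-n\mu_\xi(\theta).$$

**Lemma 5.3.** *It is $t$-likely that $\sup_\theta|\nu_\xi(\theta)|\le K(\|\xi_1\|_{L_2}\sqrt{nq}+\|\xi_1\|_{\psi_2}\sqrt{nt})$. This needs only $q+t\le n$.*

**Lemma 5.4.** *It is $t$-likely that $H^u(\theta)-H^u(0,u)\le Knr^2-\bar cn\Delta^2(\theta,u)$ for all $\theta$, and hence that $\Delta(\hat\theta^u,u)\le Kr$.*

Let $u,e$ be orthonormal, $U=Xu$ and $Z=Xe$. Consider vectors of the form
$$\xi_i=f(U_i)Z_i+R_i,\qquad|f|\le b,\quad\|R_1\|_{\psi_2}\le b.\tag{5.3}$$

**Lemma 5.5.** (i) *It is $t$-likely that $|e^T\hat\beta^u|\le K\sigma$ and*
$$|\nu_\xi(\hat\theta^u)|\le K(b\sqrt{nt}+\|R_1\|_{L_2}\sqrt{nq}).$$

(ii) *Let $X^-$ consist of some columns of $X$, with $u$ supported on them and $e$ supported off them. Let $(X_i,W_i)$ be i.i.d., and let $\tilde\theta$ be a regime that uses only these columns and is a function of $(X^-,W)$. Put $\iota=\|\mathrm E(Z_1\mid X_1^-,W_1)\|_{L_2}$. It is $t$-likely that*
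$$|\nu_\xi(\tilde\theta)|\le K\{b\sqrt{nt}+(b\iota+\|R_1\|_{L_2})\sqrt{nq}\}.$$

Part (i) uses rotational invariance, as in El Karoui et al. (2013). Next we move the true index while keeping $X$ and $\varepsilon$ fixed. This adapts the statistical tilt symmetry of disordered systems (Schulz et al. (1988)). Write $u_x=u\cos x+e\sin x$ and $e_x=e\cos x-u\sin x$.

**Lemma 5.6.** *Let $0<\alpha\le1$, let $x,y,z\in[0,\alpha]$, and let $\zeta=W^{u_x}-W^{u_y}$.*

(i) *Relative to $(u_z,e_z)$, $\zeta$ has the form* (5.3) *with $b=K\alpha$ and $\|R_1\|_{L_2}\le K\alpha^2$. Also $\mu_\zeta(\theta)=\dot M(c,\rho)(u_x-u_y)^T\beta$ for some $\rho$ between $u_x^T\beta$ and $u_y^T\beta$.*

(ii) *It is $t$-likely that $e^T\hat\beta^{u_\alpha}\ge\alpha/2-K\sigma$.*

(iii) *If $\alpha\ge\sigma$, it is $t$-likely that $|\langle\zeta,S(\hat\theta^{u_z})\rangle|\le Kn\alpha^2$ and, in the setting of Lemma* 5.5(ii)*, that $|\langle\zeta,S(\tilde\theta)\rangle|\le K(n\alpha^2+\alpha\iota\sqrt{nq})$.*

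### 5.3. *Adding and omitting variables.*

Let $X^-$ consist of $q-k$ columns of $X$. Let $F^+$ be the maximum of $H^u$, and $F^-$ its maximum over regimes using only $X^-$.

**Proposition 5.7.** *Suppose $u$ is supported on the columns of $X^-$. There is an event $\mathcal G$, defined in terms of $u$, $X^-$ and $W^u$ alone, such that $\Pr(\mathcal G)\ge1-K/n$, $\|W^u\|_1\le Kn$ on $\mathcal G$, and, if $t\ge k\log n$,*
$$\Pr(\mathcal G\cap\{F^+-F^->Kn\sigma^2\})\le Ke^{-t}.$$

**Proposition 5.8.** *Let $b$ be the norm of the part of $u$ outside the columns of $X^-$. It is $t$-likely that $F^+-F^-\ge\bar cnb^2-Kn\sigma^2$.*

## 6. Discussion.

In this trial, for $p\ge n$, nonsmoothness inflates the minimal penalty of VIC over that of CIC by a factor of order $\{n/(d+\log p)\}^{1/3}$. Here $d$ counts true and artificial variables alike.

### 6.1. *Scope.*

The theorems of Shi, Song and Lu (2021) allow general designs and estimators. Ours use Gaussian covariates and errors, a known propensity score, the absence of a main effect and exact maximization. We do not treat doubly-robust or multistage criteria. The constants are not optimized, and Theorems 3.1 and 3.2 leave a gap when $\log p=o(\log n)$.

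### 6.2. *Computation.*

Corollary 4.2 describes what the criterion can achieve, and we offer no efficient algorithm for it. In Gaussian single index models, simpler methods already attain the sample size $s\log p$ (Neykov, Liu and Cai (2016)).

## 7. Proofs of the main theorems.

### 7.1. *Proof of Theorem 3.1.*

We tilt the law of one irrelevant variable so that it produces a large gain, and then show that the tilt costs little entropy.

Put $L=\log p$, $h=L/\kappa_*(L)\le1$, $\delta^2=L/(12nh)$, $\alpha=c_1\delta$, $t=c_2L$ and $q=d+1$. The small constants $c_1$, $c_2$ and $\omega$ will be chosen in that order. We may assume $t\ge1$, since the claim is otherwise trivial, and $2(d+L)\le\omega n$. From the definitions and (5.1),
$$\delta\le\min(h,\omega^{1/3}),\qquad r\le Kh,\qquad\sqrt{q/n}\le\omega^{1/6}h,\qquad\sigma\le Kc_2^{1/3}\delta.\tag{7.1}$$

Let $X=(X^-,Z)$, where $X^-$ holds the $d$ true and artificial columns. Let $u$ represent $\beta_0$, let $U=Xu$, and let $e$ be the last coordinate vector. Define
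$$\psi(x)=\exp\{-x^2/(2h^2)\},\qquad\rho_i=\delta\psi(U_i),\qquad\tilde\varepsilon_i=\rho_iZ_i+(1-\rho_i^2)^{1/2}\varepsilon_i,$$
and $\widetilde W=Q(U)+\tilde\varepsilon$. The pair $(X^-,\widetilde W)$ has exactly the law specified by (A1). Given this pair, the $Z_i$ are independent $N(\rho_i\tilde\varepsilon_i,1-\rho_i^2)$.

Let $\Gamma$ be the increase in $\max\langle\widetilde W,S\rangle$ when $Z$ is added to $X^-$. Let $\tilde\theta$ be a maximizer over $X^-$, and put $\theta'=\hat\theta^{u_\alpha}$. By (5.2),
$$\Gamma\ge\langle\zeta+\chi+\xi,\,S(\theta')-S(\tilde\theta)\rangle,$$
where $\zeta=W^u-W^{u_\alpha}$, $\chi_i=\{(1-\rho_i^2)^{1/2}-1\}\varepsilon_i$ and $\xi_i=\rho_iZ_i$. Here $\iota\le\delta$. For small $c_2$, the following bounds are $t$-likely.

By Lemma 5.6(iii), the terms in $\zeta$ have absolute value at most $Kn(\alpha^2+\omega^{1/2}\delta^2)$. Since $\mu_\chi=0$ and $\|\chi_1\|_{\psi_2}\le K\delta^2$, Lemma 5.3 bounds the terms in $\chi$ by $K\omega^{1/2}n\delta^2$.

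Relative to $(u,e)$, the vector $\xi$ has the form (5.3) with $b=\delta$ and $R=0$. Relative to $(u_\alpha,e_\alpha)$, it has that form with $b=K\delta$ and $\|R_1\|_{L_2}\le K\delta\alpha/h$, because $\psi$ is $h^{-1}$-Lipschitz. Lemma 5.5 and (7.1) give
$$|\nu_\xi(\theta')|+|\nu_\xi(\tilde\theta)|\le Kn(\delta\sigma+\omega^{1/6}\delta^2).$$

Gaussian integration gives $\mu_\xi(\theta)=\delta(e^T\beta)\gamma(\theta)$, so $\mu_\xi(\tilde\theta)=0$. For CIC, $h=1$ and $\gamma=2\mathrm E\,\psi(U_1)\varphi(X_1^T\beta)\ge\bar c$. For VIC,
$$\gamma=\frac{\tilde h}\tau\varphi\Big(\frac c\tau\Big),\qquad\tilde h^2=\frac{h^2}{1+h^2},\qquad\tau^2=\tilde h^2(u^T\beta)^2+1-(u^T\beta)^2.$$
Lemma 5.4 gives $\Delta(\theta',u)\le Kh$. Hence $\tilde h\le\tau\le Kh$ and $|c|\le Kh$ at $\theta'$, and again $\gamma(\theta')\ge\bar c$. By Lemma 5.6(ii), $\mu_\xi(\theta')\ge\bar c\delta\alpha$. Altogether it is $t$-likely that
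$$\Gamma\ge n\delta^2(\bar cc_1-Kc_1^2-Kc_2^{1/3}-K\omega^{1/6})>c_3\kappa_*(L)\tag{7.2}$$
for a constant $c_3>0$, because $\bar c$ and $K$ here do not depend on $c_1,c_2,\omega$. By Markov's inequality, it is also $t$-likely that the event $E=\{\Gamma>c_3\kappa_*(L)\}$ has conditional probability at least $1/2$ given $(X^-,\widetilde W)$.

The divergence of the conditional law of $Z$ from $N_n(0,I_n)$ is
$$\Lambda=\tfrac12\sum_i\{\rho_i^2\tilde\varepsilon_i^2-\rho_i^2-\log(1-\rho_i^2)\}\le\tfrac12\sum_i\rho_i^2(\tilde\varepsilon_i^2+1).$$
Since $\mathrm E\psi^2(U_1)\le h$, we have $\mathrm E\exp(\Lambda)\le(1+2\delta^2h)^n\le p^{1/6}$. Thus $\Lambda\le L/4$ except with probability $p^{-1/12}$.

Any two laws satisfy $P_1(E)\log\{1/P_0(E)\}\le\mathrm{KL}(P_1,P_0)+\log2$. Therefore, outside an event of probability $Kp^{-\bar c}$ for $(X^-,\widetilde W)$, an independent standard Gaussian column produces $E$ with conditional probability at least $p^{-1/2}/4$. In the trial there are at least $p/2$ independent such columns. All of them fail with conditional probability at most $\exp(-\sqrt p/8)$. ∎

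### 7.2. *Proof of Theorem 3.2.*

Let $\mathcal G$ be the event of Proposition 5.7 for the $d$ true and artificial columns. Fix $\mathcal M$ with $\ell=|\mathcal M\triangle\mathcal M_0|\ge1$, and put $k=|\mathcal M\setminus\mathcal M_0|$, $q=d+k$ and $t=3\ell L$.

Suppose $q+t\le\omega n$. Proposition 5.7 bounds $F(\mathcal M\cup\mathcal M_0)-F(\mathcal M_0)$ from above, and Proposition 5.8 bounds $F(\mathcal M\cup\mathcal M_0)-F(\mathcal M)$ from below. By (5.1), $n\sigma^2\le3\ell\kappa_*(L)$. Hence the probability that $\mathcal G$ holds and (3.1) fails is at most $Ke^{-3\ell L}$. There are at most $p^\ell$ models for each $\ell$, so these probabilities sum to at most $K/n$.

Suppose $q+t>\omega n$. We may assume $d\le\omega n/2$, so that $n\le8\ell L/\omega$. On $\mathcal G$,
$$F(\mathcal M)-F(\mathcal M_0)+n\le2\|W\|_1+n\le K\ell L\le K\ell\kappa_*(L).$$
This proves (3.1).

Finally, by (3.1), the criterion at $\mathcal M$ exceeds that at $\mathcal M_0$ by at most
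$$k\{K\kappa_*(L)-\kappa\}+(\ell-k)\{K\kappa_*(L)+\kappa-\bar cn\beta_{\min}^2\},$$
which is negative when $K'$ is large. ∎

### 7.3. *Proof of Theorem 3.4.*

Take $q=d$ and $t=\log n$, and let $j_0$ attain $\beta_{\min}$. The hypotheses give $\beta_{\min}\le1/2$. Write $\beta_0=u_x$, where $\pm e$ is the $j_0$th coordinate vector and $\sin x=\beta_{\min}$. Let $\tilde\theta$ maximize $H^u$ without column $j_0$, and put $\hat\theta=\hat\theta^{u_x}$. Then
$$F(\mathcal M_0)-F(\mathcal M_0\setminus\{j_0\})\le H^u(\hat\theta)-H^u(\tilde\theta)+\langle W^{u_x}-W^u,S(\hat\theta)-S(\tilde\theta)\rangle.$$
Apply Proposition 5.7 with $k=1$, and Lemma 5.6(iii) with $\alpha=x\vee\sigma$ and $\iota=0$. With probability at least $1-K/n$, the right side is at most
$$K\{n\beta_{\min}^2+\kappa_*(\log n)\}\le Kn\beta_{\min}^2+K(\log n/\log p)^{2/3}\kappa_*(\log p).$$
If $\mathcal M_0$ maximizes (2.1), then $\kappa$ is at most this quantity. It is also at least the gain in Theorem 3.1. Under the hypotheses, with suitable constants, these requirements are incompatible and $p^{-\bar c}\le1/n$. ∎

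## 8. Proofs of the technical results.

### 8.1. *Proof of Theorem 5.1.*

We use reverse hypercontractivity (Borell (1982); see also Mossel et al. (2006)). If $x,g$ are standard Gaussian vectors with coordinatewise correlation $\rho$, and $p_1,p_2\in(0,1)$ satisfy $(1-p_1)(1-p_2)\ge\rho^2$, then
$$\Pr(x\in\Omega,\,g\in E)\ge\Pr(x\in\Omega)^{1/p_1}\Pr(g\in E)^{1/p_2}.\tag{8.1}$$

We may take $\mathcal A$ countable. We will bound the infimum by a constant times $2^{-J}(kJ+t)^{1/2}$, so we may also increase $w$ to a median of $\sup_ag^Ta$. For $\mathcal B\subseteq\mathcal A$, let
$$\pi_B(\mathcal B)=\Pr(|g^Ta-w|\le B/w\text{ for some }a\in\mathcal B).$$
Call $\mathcal B$ *$B$-large* if $\pi_B(\mathcal B)\ge e^{-B}$. By convention, every set is $B$-large when $B>2^{-11}w^2$. Gaussian concentration about the median shows that $\mathcal A$ is $2w$-large.

*Claim.* Let $\mathcal B$ be $B$-large and $\lambda\ge1$, and let $y_a$ be numbers with $|y_a|\le\lambda$. Except with probability $5e^{-\lambda^2/512}$, the set $\mathcal B'=\{a\in\mathcal B:|y_a+g^Ta|\le\lambda/4\}$ is $(B+5\lambda^2)$-large.

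To prove this, assume $B+5\lambda^2\le2^{-11}w^2$. Split $[-\lambda,\lambda]$ into 16 equal intervals. For one of them, with center $y$, the corresponding part $\mathcal B_1$ of $\mathcal B$ has $\pi=\pi_B(\mathcal B_1)\ge e^{-B}/16$. Let $\Omega$ be the set of $x$ for which some $a(x)\in\mathcal B_1$ has $|x^Ta(x)-w|\le B/w$. Put $\rho=-y/w$ and $x=\rho g+(1-\rho^2)^{1/2}g'$, where $g'$ is an independent copy of $g$.

Given $x\in\Omega$, the variable $g^Ta(x)$ is normal, with variance at most one and mean within $\lambda/16$ of $-y$. Hence
$$\Pr\{x\in\Omega,\ a(x)\notin\mathcal B'\}\le2\pi e^{-\lambda^2/128}.$$
If $x\in\Omega$ and $a=a(x)\in\mathcal B'$, then $|g^Ta|\le5\lambda/4$, so
$$g'^Ta=(x^Ta-\rho g^Ta)(1-\rho^2)^{-1/2}$$
is within $(B+5\lambda^2)/w$ of $w$. Let $E$ be the set of $g$ for which $\mathcal B'$ is not $(B+5\lambda^2)$-large. Conditioning on $g$ gives
$$\Pr(x\in\Omega,\,g\in E)\le2\pi e^{-\lambda^2/128}+e^{-B-5\lambda^2}\le18\pi e^{-\lambda^2/128}.$$
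By (8.1) with $p_1=1-2\rho^2$ and $p_2=1/2$, the left side is at least $\pi^{1+4\rho^2}\Pr(E)^2\ge\pi e^{-\lambda^2/512}\Pr(E)^2$. The claim follows.

Write each row of $G$ as $\tau\sum_{j=1}^J2^{-j}g_j$, with independent standard Gaussian vectors $g_j$ and $\tau\le2$. Reveal these $kJ$ vectors in order, row by row, starting from $\mathcal B=\mathcal A$, $B=2w$ and $\lambda_0=1$. Set every $y_a$ to zero at the start of each row.

At step $l$, let $g$ be the revealed vector. Let $\lambda_l$ be the smallest power of two that is at least $\max(1,\lambda_{l-1}/2)$ and for which the conclusion of the claim holds. It exists by our convention. Replace $\mathcal B$ by $\mathcal B'$, $B$ by $B+5\lambda_l^2$, and $y_a$ by $2(y_a+g^Ta)$. The surviving points have $|y_a|\le\lambda_l/2$, as the next step requires.

Let $T_l=0$ if the first candidate for $\lambda_l$ succeeds, and $T_l=\lambda_l^2$ otherwise. Given the past, the claim yields $\Pr(T_l=4^i)\le5\exp(-4^i/2048)$. Thus $\exp(T_l/4096)$ has bounded conditional mean. Since $\lambda_l^2\le1+\lambda_{l-1}^2/4+T_l$, Chernoff's bound gives $\sum_l\lambda_l^2\le K_0(kJ+t)$ with probability at least $1-e^{-t}$, for an absolute constant $K_0$.

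On this event, if $K$ in the theorem is large, the final $B$ is at most $2^{-11}w^2$. The final set is therefore nonempty. If $a$ belongs to it, the $i$th coordinate of $Ga$ has absolute value at most $2^{-J}\lambda_{iJ}$. Hence $\|Ga\|\le2^{-J}\{K_0(kJ+t)\}^{1/2}$. ∎

### 8.2. *Proof of Lemma 5.3.*

For VIC, the functions $\xi\,\mathbb I(c+x^T\beta>0)$ form a VC-subgraph class of index at most $Kq$ with envelope $|\xi|$. The uniform entropy inequality (van der Vaart and Wellner (1996), Theorem 2.14.1) gives $\mathrm E\sup|\nu_\xi|\le K\|\xi_1\|_{L_2}\sqrt{nq}$. The Doob martingale differences of the supremum are bounded by $|\xi_i|+\mathrm E|\xi_i|$, so they are conditionally sub-Gaussian. This gives the tail bound.

For CIC, $2\Phi(x)-1=2\mathrm E\,\mathbb I(x+N>0)-1$ with $N$ standard normal. The VIC bound therefore covers $\sum_i\xi_i\bar S(v_i)-n\mu_\xi$. Applied with multipliers $1$ and $|\xi_i|$, it also gives
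$$\sup_{\theta,i}|S_i(\theta)-\bar S(v_i)|\le K\sqrt{(q+t)/n},\qquad\|\xi\|_1\le K(n\|\xi_1\|_{L_2}+\|\xi_1\|_{\psi_2}\sqrt{nt}).$$
The product of these two bounds has the required order. ∎

### 8.3. *Proof of Lemma 5.4.*

We use the following chaining bound (Dirksen (2015), Theorem 3.5). Suppose the increments of a process exceed $\sqrt x\,d_2+xd_1$ with probability at most $2e^{-x}$, for semimetrics $d_1,d_2$. Then the $L_t$ norm of its oscillation is at most
$$K\sum_{i=1}^2\Big\{\int_0^\infty\log^{1/i}N(d_i,x)\,dx+t^{1/i}\operatorname{diam}(d_i)\Big\},\tag{8.2}$$
where $N$ denotes the covering number. Put $r_j=2^jr$ for $j\ge0$, and $\theta_u=(0,u)$.

*VIC.* Let $D(\theta,\theta')$ be the probability that two regimes disagree, and let $\widehat D$ be its empirical version. Rotational symmetry in the plane of $\beta,\beta'$ gives
$$|\Phi(c)-\Phi(c')|\le D(\theta,\theta')\le|\Phi(c)-\Phi(c')|+\angle(\beta,\beta')/\pi,$$
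with equality on the right if $c=c'=0$. By the triangle inequality, $\angle(\beta,u)\le2\pi D(\theta,\theta_u)$, and so $D(\theta,\theta_u)\ge\bar c\Delta(\theta,u)$. Also, the ball $\{D(\cdot,\theta_u)\le r_j\}$ has an $x$-net of size $(Kr_j/x)^{q+1}$ for $x\le2r_j$.

By the VC inequality, it is $t$-likely that $\sup|\widehat D-D|\le Kr^{3/2}$ and that, for all $x>0$, at most $n(x+Kr^{3/2})$ indices have $|X_i^Tu|\le x$. Condition on such an $X$. For small $\omega$, $Kr^{3/2}\le r/4$.

If $D=D(\theta,\theta_u)\ge r$, at least $nD/4$ of the disagreements have $|X_i^Tu|>D/4$. Hence
$$\langle Q(Xu),S(\theta)-S(\theta_u)\rangle\le-\bar cnD^2.$$
The left side is nonpositive for every $\theta$.

The Gaussian process $\langle\varepsilon,S(\theta)-S(\theta_u)\rangle$ has canonical metric $(n\widehat D)^{1/2}$. On the ball of radius $r_j$, its $\widehat D$-entropy at scale $x$ is at most $Kq\log(Kr_j/x)$ for $x\ge Kr^{3/2}$. At smaller scales we use the VC bound $Kq\log(K/x)$. The entropy integral is thus at most
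$$K\sqrt{nq}\{r_j^{1/2}+r^{3/4}\log^{1/2}(1/r)\}\le K\sqrt{nqr_j}.$$
Apply (8.2) with $t+j$ in place of $t$. It is $t$-likely that, for all $j$, the supremum over this ball is at most
$$K\{nr_j(q+t+j)\}^{1/2}\le Knr^2\{2^j(1+j)\}^{1/2}.$$
Comparing with the drift $-\bar cn4^jr^2$ on each shell proves the lemma for VIC.

*CIC.* For $o=(x,w)$, let $h_\beta(o,o')=\frac12(w-w')\operatorname{sgn}\{(x-x')^T\beta\}$. Then $H^u=(n-1)^{-1}\sum_{i\ne j}h_\beta(O_i,O_j)$, where $O_i=(X_i,W_i^u)$. We bound the three terms of its Hoeffding decomposition.

The mean is $nM(0,u^T\beta)$. Here $\dot M(0,\cdot)$ is continuous and positive on $[-1,1]$, so $M(0,1)-M(0,u^T\beta)\ge\bar c\|\beta-u\|^2$.

The linear term is the centered sum of $w\bar S(x^T\beta)+2M_V(-x^T\beta,u^T\beta)$, where $M_V$ is the function $M$ for VIC. Both partial derivatives of $M_V$ are bounded. The increments of a summand therefore have $\psi_1$ norm at most $K\|\beta-\beta'\|$. By Bernstein's inequality and (8.2), it is $t$-likely that, for all $j$, the oscillation on $\{\|\beta-u\|\le r_j\}$ is at most
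$$Kr_j\big[\{n(q+t+j)\}^{1/2}+q+t+j\big]\le Knr^22^j(1+j).$$

For the degenerate term, use decoupling (de la Peña and Giné (1999), Theorem 3.1.1) and then symmetrize each sample. The $L_t$ norm of its supremum is at most $K/n$ times that of
$$\sup_\beta\Big|\sum_{i\ne j}\eta_i\eta_j'h_\beta(O_i,O_j')\Big|,$$
where $O'$ is an independent sample and $\eta,\eta'$ are independent random signs. Given both samples, this process has $\psi_1$ increments in the Frobenius metric. The kernels form a VC-subgraph class of index at most $Kq$, whose envelope has Frobenius norm at most $\sqrt n(\|W\|+\|W'\|)$. The latter has $L_t$ norm at most $Kn$, since $t\le n$. By (8.2), it is $t$-likely that the degenerate term is uniformly at most $K(q+t)=Knr^2$. The comparison on shells again completes the proof. ∎

### 8.4. *Proof of Lemma 5.5.*

Lemma 5.3 handles $R$, so suppose $R=0$.

(i) If a random vector $T\in u^\perp$ has an orthogonally invariant law, concentration on the sphere shows that it is $t$-likely that
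$$|e^TT|\le K\|T\|\{t/(q+t)\}^{1/2}.\tag{8.3}$$
Orthogonal maps of the covariates that fix $u$ preserve $W^u$ and the law of $X$. By our tie-breaking rule, (8.3) applies to the projection of $\hat\beta^u$ onto $u^\perp$. Lemma 5.4 then gives the first bound.

Define $T(\theta)\in u^\perp$ by $a^TT(\theta)=\nu_{f(U)Xa}(\theta)$ for $a\perp u$. Apply Lemma 5.3, with $t+2q$ in place of $t$, on a $1/2$-net of unit vectors $a$. It is $t$-likely that $\sup_\theta\|T(\theta)\|\le Kb\{n(q+t)\}^{1/2}$. The law of $T(\hat\theta^u)$ is orthogonally invariant, so (8.3) gives the second bound.

(ii) Let $\bar Z_i=\mathrm E(Z_i\mid X_i^-,W_i)$ and $a_i=f(U_i)S_i(\tilde\theta)$. Then
$$\nu_\xi(\tilde\theta)=\nu_{f(U)\bar Z}(\tilde\theta)+\sum_ia_i(Z_i-\bar Z_i).$$
Lemma 5.3 bounds the first term, since $\|\bar Z_1\|_{\psi_2}\le K$. For the second, let $Z'$ be a conditionally independent copy of $Z$ given $(X^-,W)$. Conditionally, the $a_i$ are constants with $|a_i|\le b$, and the $Z_i-Z_i'$ are independent and symmetric. By Jensen's inequality,
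$$\mathrm E\exp\Big\{\lambda\sum_ia_i(Z_i-\bar Z_i)\Big\}\le\mathrm E\prod_i\cosh\{\lambda b(Z_i-Z_i')\}\le\{\mathrm E\cosh(2\lambda bZ_1)\}^n=\exp(2n\lambda^2b^2).$$
Chernoff's bound completes the proof. ∎

### 8.5. *Proof of Lemma 5.6.*

We have $u_x-u_z=O(\alpha^2)u_z+O(\alpha)e_z$, and likewise for $u_y$. Taylor expansion of $Q$ at $X_i^Tu_z$ gives (5.3), with $f=\{(u_x-u_y)^Te_z\}Q'$ and $\|R_1\|_{L_2}\le K\alpha^2$. The $\psi_2$ bound holds because $Q$ is Lipschitz. The formula for $\mu_\zeta$ is the mean value theorem.

Part (ii) follows from $e=u_\alpha\sin\alpha+e_\alpha\cos\alpha$ and Lemmas 5.4 and 5.5(i).

For (iii), $|(u_x-u_y)^T\beta|\le K\alpha^2$ holds at $\tilde\theta$. By Lemma 5.5(i), it is $t$-likely at $\hat\theta^{u_z}$. This bounds $\mu_\zeta$, and Lemma 5.5 bounds $\nu_\zeta$. ∎

### 8.6. *Proof of Proposition 5.7.*

Write $W=W^u$, and regard $S$ as a function of the score vector $v$. The objective $\langle W,S(v)\rangle$ does not decrease if we add to $v$ a vector with the same signs and the same ordering as $W$. This holds term by term for both criteria.

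*Step 1: the event $\mathcal G$.* Let $\Psi(X^-,W)$ be the maximum of the objective over regimes on $X^-$ with $u^T\beta\ge1/2$. Put $\eta=n^{-5}$, $\Psi_0=\Psi(X^-,W)$ and $\Psi_\eta=\Psi(X^-+\eta Wu^T,W)$. By the monotonicity above, $\Psi_\eta\ge\Psi_0$.

The pair $(X_1^Tu,W_1)$ has density $\varphi(x)\varphi\{w-Q(x)\}$. The map $(x,w)\mapsto(x+\eta w,w)$ preserves volume and changes the log density by at most $K\eta$ in mean. By Pinsker's inequality, the laws of the two arguments of $\Psi$ are within $K\sqrt{n\eta}=Kn^{-2}$ in total variation. Since $|\Psi|\le\|W\|_1$,
$$\mathrm E\{(\Psi_\eta-\Psi_0)/\|W\|_1\}\le Kn^{-2}.$$
Let $\mathcal G$ be the event that
$$\|W\|_1\le Kn,\qquad\Psi_\eta\le\Psi_0+K,\qquad\min_i|W_i|\ge n^{-3},\qquad\min_{i\ne j}|W_i-W_j|\ge n^{-3}.$$
The inequalities of Chebyshev and Markov, and the bounded density of $W_1$, give $\Pr(\mathcal G)\ge1-K/n$.

*Step 2: the near maximizers have large width.* Put $\alpha=K_1\sigma$, where $K_1$ is a large constant. If $\alpha>r$, Lemma 5.4 already gives $F^+-F^-\le Knr^2\le Kn\alpha^2$. So assume $\alpha\le r$ and $k\ge1$. Then $k\le t\le q/100$.

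For a constant $K_2$ not depending on $K_1$, define
$$\mathcal N=\{\theta:\Delta(\theta,u)\le K_2r,\ H^u(\theta)\ge F^+-K_2n\alpha^2\},\qquad\mathcal A=\Big\{\frac{\beta-uu^T\beta}{K_2r}:\theta\in\mathcal N\Big\}.$$
The set $\mathcal A$ lies in the unit ball of $u^\perp$. Fix a unit vector $e\perp u$. By (5.2) and Lemmas 5.4 and 5.6, it is $t$-likely that $\hat\theta^{u_\alpha}\in\mathcal N$ and $e^T\hat\beta^{u_\alpha}\ge\alpha/4$.

By Fubini's theorem and Markov's inequality, it is $t$-likely that $\sup_{a\in\mathcal A}e^Ta\ge\alpha/(4K_2r)$ for three quarters of the directions $e$. A standard Gaussian vector in $u^\perp$ has norm at least $\sqrt{q+t}/2$ with probability at least $3/4$. Thus $\mathcal A$ satisfies the width hypothesis of Theorem 5.1 with
$$w=\frac{\alpha\sqrt{q+t}}{8K_2r}=\frac{K_1\sqrt t}{8K_2}.$$

*Step 3: one near maximizer almost ignores the added columns.* Take $J=\lceil12\log_2n\rceil$. Since $t\ge k\log n$, Theorem 5.1 applies for large $K_1$, with an independent $k\times(q-1)$ matrix $G$ acting on $u^\perp$. It is $t$-likely that the smallest singular value of $G$ is at least $\sqrt{q-1}-\sqrt k-\sqrt{2t}\ge1$. Hence it is $t$-likely that, for some $\theta\in\mathcal N$, the projection of $\beta$ onto the row space of $G$ has norm at most $2K_2rw2^{-J}\le n^{-11}$.

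This row space is independent of $\mathcal N$, and the law of $\mathcal N$ is invariant under orthogonal maps fixing $u$. The same statement therefore holds for any fixed $k$-dimensional subspace of $u^\perp$. We use the subspace of the added coordinates.

*Step 4: deleting those coordinates.* Delete them from this $\beta$ and renormalize, obtaining $\beta^\circ$ with $\|\beta-\beta^\circ\|\le2n^{-11}$ and $u^T\beta^\circ\ge1/2$. It is $t$-likely that $X$ has operator norm at most $3\sqrt n$, so that $\|X(\beta^\circ-\beta)\|_\infty\le6n^{-21/2}$. On $\mathcal G$, the vector
$$X(\beta^\circ-\beta)+\eta(u^T\beta^\circ)W$$
then has the same signs and ordering as $W$. By monotonicity,
$$F^+-K_2n\alpha^2\le H^u(\theta)\le\Psi_\eta\le\Psi_0+K\le F^-+K.$$
Since $n\sigma^2\ge1$, the proposition follows. ∎

### 8.7. *Proof of Proposition 5.8.*

The case $b=0$ is trivial. If $X^-$ is empty, Lemma 5.4 gives $F^+-F^-\ge\bar cn$. Indeed, for VIC the constant regimes correspond to large $|c|$, while for CIC we have $F^-=0$ and $H^u(0,-u)=-H^u(0,u)$.

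Otherwise, let $\tilde\theta$ attain $F^-$, so that $\Delta(\tilde\theta,u)\ge b$. Lemma 5.4 proves the claim whenever $\Delta(\tilde\theta,u)\ge K_3r$, for a large constant $K_3$. It remains to treat the case $b\le\Delta(\tilde\theta,u)<K_3r$.

Let $\bar u$ and $e$ be the normalized parts of $u$ on and off the columns of $X^-$. Use the notation of Lemma 5.6 for this pair, and write $u=\bar u_{2\alpha}$, where $\sin2\alpha=b$ and $\alpha\le b\le2\alpha$. Put $\theta'=\hat\theta^{\bar u_\alpha}$ and $\zeta=W^u-W^{\bar u_\alpha}$. By (5.2),
$$F^+-F^-\ge n\{\mu_\zeta(\theta')-\mu_\zeta(\tilde\theta)\}+\nu_\zeta(\theta')-\nu_\zeta(\tilde\theta).$$
We have
$$(u-\bar u_\alpha)^T\beta'=(\cos\alpha-1)\bar u_\alpha^T\beta'+(\sin\alpha)e_\alpha^T\beta',\qquad(u-\bar u_\alpha)^T\tilde\beta=(\cos2\alpha-\cos\alpha)\bar u^T\tilde\beta.$$
On the events of Lemmas 5.4 and 5.5(i), both regimes are within $Kr$ of $(0,u)$, and $|e_\alpha^T\beta'|\le K\sigma$. For small $\omega$, Lemma 5.6(i) and the continuity of $\dot M$ give
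$$\mu_\zeta(\theta')\ge-0.6\dot M(0,1)\alpha^2-K\alpha\sigma,\qquad\mu_\zeta(\tilde\theta)\le-1.2\dot M(0,1)\alpha^2.$$

Integration by parts in the conditional density of $Z_1=X_1^Te$ yields
$$\mathrm E(Z_1\mid X_1^-,W_1^u)=b\,\mathrm E\{\varepsilon_1Q'(X_1^Tu)\mid X_1^-,W_1^u\},$$
so $\iota\le Kb$. By Lemmas 5.5 and 5.6(i), it is $t$-likely that
$$|\nu_\zeta(\theta')|+|\nu_\zeta(\tilde\theta)|\le Kn(b\sigma+\omega^{1/2}b^2).$$
For small $\omega$, we conclude that $F^+-F^-\ge\bar cnb^2-Knb\sigma\ge\bar cnb^2/2-Kn\sigma^2$. ∎
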